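# Characterizing the Global Distribution of pFedBayes via Interval Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

The personalized federated learning method pFedBayes trains a Gaussian global distribution and uses it as the prior of every client, in the hope that a trained prior matches the client population. Its published guarantees concern only the personalized models. This paper determines the global distribution when the clients form $K\ge2$ groups with different regression functions. For sufficiently wide ReLU networks, and under explicit conditions on the tradeoff parameter, every near-optimal solution personalizes asymptotically a single network parameter. The mass that the global distribution gives to a group is the Gaussian measure of an interval in a one-dimensional packing problem, up to an explicit remainder that the objective leaves free. The limit depends only on the group shares, and it can be far from them. With two groups, a minority of 10% receives between 0.34% and 0.43% of the mass. For finitely supported inputs and a constant tradeoff parameter, the personalized models also become equivalent to local training. A correction that uses three numbers per client restores the true shares.

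## 1 Introduction

Personalized federated learning fits one model per client while letting clients with limited data borrow strength from each other. Zhang et al. (2022) proposed a Bayesian method of this kind, named pFedBayes. Each client holds a mean-field Gaussian distribution over the parameters of a neural network. The server holds another one, which is trained jointly with them and serves as their prior. The stated motivation is that an assumed prior rarely matches the true distribution, whereas a trained one can.

The global distribution has two roles: it is the clients' prior, and it is evaluated as a predictor. However, the theory of pFedBayes bounds only the averaged error of the personalized models. This suggests a basic question. *If a fraction $p$ of the clients share a regression function, how often does a network drawn from the global distribution compute that function?*

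There are good reasons to expect the answer $p$. If the server could use any distribution, its optimal choice would be the mixture of the clients' distributions, which has the right shares. The Gaussian restriction also looks harmless, because a network can map a Gaussian to any finite mixture of functions. In this paper, we show that the objective selects different shares, and we compute them.

### 1.1 Main Contributions

First, we describe all near-optimal solutions for grouped clients (Theorem 1). The averaged KL term grows like $\frac12\log\log(n/\zeta)$, where $n$ is the local sample size and $\zeta$ is the tradeoff parameter, and we find its constant term. One network parameter becomes a group identifier. On all other parameters together, almost every client agrees with the server up to vanishing KL divergence, however many parameters there are.

Next, we obtain the exact range of the limiting masses. They solve an interval packing problem that involves neither the functions, the architecture, the noise level nor $\zeta$. If one group has share $1-p$, then all other groups together receive at most $e^{2-1/(2p)}$ (Proposition 1). We also find the exponent of the mass when $p$ is of order $1/\log(n/\zeta)$ (Theorem 3).

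Finally, we show that the identifier lets clients fit their own noise at no asymptotic cost. For finitely supported inputs and bounded $\zeta$, the personalized models reduce to local least squares, so clients gain nothing from the other members of their group (Theorem 2). We also give a small correction of the global distribution that restores the true shares (Corollary 1).

### 1.2 Related Works

**Bayesian federated learning.** Zhang et al. (2022) bound the averaged Hellinger error of the personalized models. Zhang et al. (2023) extend this bound to sparse networks and to several global distributions, and Kim & Hospedales (2023) prove a similar bound for hierarchical models. Riou et al. (2023) give excess risk bounds for priors learned across tasks. These results do not identify the trained prior of pFedBayes in function space. Our grouped model is the standard one in clustered federated learning (Ghosh et al., 2020).

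**Optimal variational autoencoders.** Once the global distribution is standardized, pFedBayes resembles a variational autoencoder (VAE) whose data points are clients. With unrestricted posteriors, an optimal VAE gives every data point its correct mass (Rezende & Viola, 2018). That paper also observes that the decoder is unconstrained where no posterior has mass. For Gaussian posteriors, Dai & Wipf (2019) prove recovery of continuous distributions, and Zheng et al. (2022) show that the number of active latent coordinates equals the dimension of the data manifold. Finitely many groups have dimension zero, so their leading logarithmic term vanishes here and the next two terms decide the answer.

Yacoby et al. (2020) and Shekhovtsov et al. (2022) show that a restricted posterior family can bias the generative model. The closest setting is that of Kalinin (2026), who studies a Gaussian VAE on finitely many prototypes, its optimal decoder and the boundaries between its latent domains. To our knowledge, the reduction to interval packing, the limiting masses and the loss of pooling are new.

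## 2 Personalized Bayesian Federated Learning Model with Grouped Clients

Consider one server and $N$ clients. The $i$-th client observes
$$y^i_j=f^i(x^i_j)+\varepsilon^i_j,\qquad \varepsilon_j^i\sim\mathcal N(0,\sigma_\varepsilon^2),\qquad j=1,\dots,n .$$
All inputs and noises are independent, and the inputs have a common law $P_X$ on $[0,1]^{s_0}$. We write $\|\cdot\|$ for the norm of $L^2(P_X)$.

The clients form groups $\mathcal C_1,\dots,\mathcal C_K$ of sizes $p_kN$, and $f^i=f_k$ for $i\in\mathcal C_k$. The functions $f_k$ are fixed, distinct in $L^2(P_X)$, and satisfy $\sup|f_k|<F$. The method does not know the groups.

Let $f_\theta$, $\theta\in\mathbb R^T$, be the fully connected ReLU network with $L$ hidden layers of width $M$, with its output truncated to $[-F,F]$. Each client uses a product Gaussian $q^i=\prod_m\mathcal N(\mu_{i,m},\sigma_{i,m}^2)$ with $|\mu_{i,m}|\le B$ and $0<\sigma_{i,m}\le B$. The server uses any nondegenerate product Gaussian $w=\prod_m\mathcal N(\mu_{w,m},\sigma_{w,m}^2)$. The two-level problem of pFedBayes is the joint minimization of
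$$\Omega(w,q)=\frac1N\sum_{i=1}^N\Big\{\mathbb E_{q^i}\,l^i(f_\theta)+\zeta\,\mathrm{KL}(q^i\|w)\Big\},$$
where
$$l^i(g)=\frac1{2\sigma_\varepsilon^2}\sum_{j=1}^n\big[(y^i_j-g(x^i_j))^2-(\varepsilon_j^i)^2\big]$$
is the log-likelihood ratio.

We let $n\to\infty$ and allow $N,L,M,B,\zeta$ to depend on $n$. Since the infimum need not be attained, we call a data-dependent pair $(w^\star,\hat q)$ a **solution** if
$$\Omega(w^\star,\hat q)\le\inf\Omega+o_P(\zeta).$$

Define
$$\lambda=n/\zeta,\qquad r=\sqrt{2\log\lambda},\qquad \psi(s)=\tfrac12(s^2-1)-\log s,$$
so that $\mathrm{KL}(\mathcal N(\mu,s^2)\|\mathcal N(0,1))=\mu^2/2+\psi(s)$. The parameters that compute the $k$-th function are
$$A_k=\{\theta:\|f_\theta-f_k\|\le1/r\}.$$
These sets are disjoint for large $r$. Our goal is to find $w^\star(A_k)$.

## 3 Theoretical Analysis

This section states the results, and the Appendices contain the proofs. Let $\mathcal G(M_0)$ be the class of ReLU networks with $L-1$ hidden layers of width $M_0$, parameters bounded by $B/2$, and values in $[-F,F]$. Define
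$$\xi_n=\max_k\inf_{g\in\mathcal G(\lfloor M/(K+2)\rfloor-1)}\|g-f_k\|^2,\qquad \Delta_n=\frac{TL\log(nNTB)}N .$$

**Assumption 1.** $L\ge3$, $M\ge2(K+2)$, $B\to\infty$ and $1\le\zeta=o(n)$.

**Assumption 2.** The number $K\ge2$ and the shares $p_k>0$ are fixed.

**Assumption 3.** One of the following holds.

- (a) $\Delta_n+n\xi_n+\log\log n=o(\zeta)$.
- (b) $P_X$ has a finite support of size $S$, $M\to\infty$ and $\log N=o(n)$.

**Remark 1.** Case (a) allows any input distribution. For example, suppose that a fixed architecture has $\xi_n=0$, that $B=n$, and that $N\ge\log n$. Then it covers every $\zeta$ with $\log\log n\ll\zeta\ll n$. Case (b) allows a constant $\zeta$, a fixed number of clients and arbitrary overparameterization.

Next, we define the limit problem. A **packing** is a family of intervals $I_k=[z_k-a_k,z_k+a_k]$, $k=1,\dots,K$, with $a_k>0$ and disjoint interiors. It is **optimal** if it attains
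$$J^\star=\min J(z,a),\qquad J(z,a)=\sum_{k=1}^Kp_k\Big(\frac{z_k^2-1}2-\log a_k\Big).$$
With $\Phi$ the standard normal distribution function, its masses are
$$\omega_k=\Phi(z_k+a_k)-\Phi(z_k-a_k),\qquad \omega_0=1-\sum_{k=1}^K\omega_k .$$

In case (b), let $\hat f^i$ be the local least squares estimator, which averages the labels of client $i$ at each support point. Put $h^i=f^i$ in case (a) and $h^i=\hat f^i$ in case (b), and write
$$R=\frac1N\sum_i\mathbb E_{q^i}\|f_\theta-h^i\|^2,\qquad \bar D=\frac1N\sum_i\mathrm{KL}(q^i\|w).$$

We first bound these two quantities from above.

**Lemma 1.** *Under Assumptions 1–3, there is a constant $c>0$ such that every solution satisfies*
$$c\lambda R+\bar D\le\log r+J^\star+o_P(1).\tag{1}$$

The matching lower bound is a statement about Gaussian measures alone. It holds in every dimension and does not involve the network.

**Lemma 2.** *Fix $K\ge2$ and positive shares $p_k$, and let $r\to\infty$. Let $w=\mathcal N(0,I_T)$, where $T$ may vary. Let $q_1,\dots,q_K$ be product Gaussians, and let $A_1,\dots,A_K$ be any disjoint Borel sets with $q_k(A_k^c)\le r^4e^{-r^2/2}$. Then*
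$$\sum_kp_k\,\mathrm{KL}(q_k\|w)\ge\log r+J^\star-o(1).$$
*If the left side is at most $\log r+J^\star+o(1)$, then there are a coordinate $m^\star$ and an optimal packing, both possibly varying with $r$, such that for every $k$,*
$$\mu_{k,m^\star}=z_k+o(1),\qquad r\sigma_{k,m^\star}=a_k+o(1),$$
$$\sum_{m\ne m^\star}\mathrm{KL}(q_{k,m}\|w_m)=o(1),\qquad w(A_k)\ge\omega_k-o(1).$$

The two lemmas lead to the main theorem.

**Theorem 1.** *Under Assumptions 1–3, every solution has a coordinate $m^\star$ and an optimal packing $(z,a)$, both possibly data-dependent, with the following properties.*

*(i) The personalized models satisfy*
$$\frac1N\sum_i\mathbb E_{\hat q^i}\|f_\theta-f^i\|^2=O_P\Big(\frac\zeta n\Big),\qquad \bar D=\frac12\log\Big(2\log\frac n\zeta\Big)+J^\star+o_P(1).$$

*(ii) Outside a set of $o_P(N)$ clients, uniformly over $i\in\mathcal C_k$,*
$$\frac{\mu_{i,m^\star}-\mu_{w,m^\star}}{\sigma_{w,m^\star}}=z_k+o_P(1),\qquad \frac{\sigma_{i,m^\star}}{\sigma_{w,m^\star}}=\frac{a_k+o_P(1)}r,\qquad \sum_{m\neq m^\star}\mathrm{KL}(\hat q^i_m\|w^\star_m)=o_P(1).$$

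*(iii) The global distribution satisfies*
$$\omega_k-o_P(1)\le w^\star(A_k)\le\omega_k+\omega_0+o_P(1).$$

*Both bounds in (iii) are attained. For every optimal packing and every $k$, some solution has $w^\star(A_k)\to\omega_k+\omega_0$ and $w^\star(A_{k'})\to\omega_{k'}$ for $k'\ne k$.*

The packing has a simple meaning. A client can afford to output the wrong function with probability about $1/\lambda$. Its group must therefore own $r$ of the client's standard deviations on each side of the client's mean. The objective charges for the position and length of this interval, and not for its mass under $w$.

We now evaluate the masses.

**Proposition 1.** *There are finitely many optimal packings, and at least one. In each of them $\sum p_kz_k=0$, $\sum p_kz_k^2=1$, and neighboring intervals touch. Moreover:*

*(i) If $K=2$, $p_1=p$ and $\tau=1/\sqrt{p(1-p)}$, then*
$$\omega_1=\Phi\big(-(1-2p)\tau\big)-\Phi(-\tau),\qquad\omega_0=2\Phi(-\tau).$$

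*(ii) For any $K$, if $p_k=1-p$, then $1-\omega_k\le e^{2-1/(2p)}$.*

*(iii) For any $K$, $\sum_k|\omega_k-p_k|\le C\sqrt{\max_kp_k}$, with an absolute constant $C$.*

Thus the distortion is caused by large groups, and it vanishes when all groups are small.

Next, we turn to the personalized models. A client's standard deviation on the identifier is $r$ times smaller than its interval. There is therefore room for many distinguishable clients near the center, at almost the same KL cost. The objective uses this room to fit noise.

**Theorem 2.** *Under Assumptions 1, 2 and 3(b), with $\zeta$ bounded, every solution satisfies*
$$\frac nN\sum_i\mathbb E_{\hat q^i}\|f_\theta-\hat f^i\|^2=o_P(1).$$
*If also $N\to\infty$, then $\frac nN\sum_i\mathbb E_{\hat q^i}\|f_\theta-f^i\|^2\to S\sigma_\varepsilon^2$ in probability.*

**Remark 2.** Pooling the data within each group gives an error of order $KS\sigma_\varepsilon^2/(Nn)$, which is smaller by the factor $N/K$. The loss is caused by the presence of a second group. Suppose instead that $K=1$, that $\zeta>1$ is constant and that $\Delta_n\to0$. Taking $q^i=w$ concentrated at a network that interpolates $f_1$ gives $\Omega=o_P(1)$. Lemma A.1 with $\alpha=1/\zeta$ then shows that every solution has error $o_P(1/n)$.

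Finally, we consider a minority whose share decreases with $n$. This result allows a constant $\zeta$ with any input distribution.

**Theorem 3.** *Let $K=2$ and $2p_1\log\lambda\to x\in(0,\infty)$. Suppose that Assumption 1 holds, $\liminf\zeta>1$ and $\Delta_n+n\xi_n=o(\zeta)$. For a solution, define $y\ge0$ by*
$$y^2=\min\Big\{1,\ \frac{\log(1/w^\star(A_1))}{\log\lambda}\Big\}.$$
*Then*
$$\psi\big(y\sqrt{1+x}\big)\le\frac{\log(1+x)}{2(\zeta-1)}+o_P(1).$$
*In particular, $w^\star(A_1)\le\lambda^{-c}$ with probability tending to one, for some $c>0$. If $\zeta\to\infty$, then*
$$w^\star(A_1)=\lambda^{-1/(1+x)+o_P(1)}.$$

**Remark 3.** The last formula says that $\log(1/w^\star(A_1))\sim(2p_1+1/\log\lambda)^{-1}$. This expression increases with $\lambda$ towards $1/(2p_1)$, the leading exponent in Proposition 1. In this regime, more data per client lower the mass of the minority.

## 4 Algorithm

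Replacing a prior by the mixture of the posteriors is a known remedy for VAEs (Hoffman & Johnson, 2016; Tomczak & Welling, 2018). Here it would require every client to upload its whole personalized model. By Theorem 1, one coordinate is enough.

**Algorithm 1: Recalibration of the global distribution**

1. Each client reports a coordinate $m$ that minimizes $\sigma_{i,m}/\sigma_{w,m}$. The server broadcasts the most frequent answer $\hat m$.
2. Each client uploads $\mu_{i,\hat m}$ and $\sigma_{i,\hat m}$.
3. The server returns $\tilde w=\big(\frac1N\sum_i\mathcal N(\mu_{i,\hat m},\sigma^2_{i,\hat m})\big)\otimes\prod_{m\ne\hat m}w^\star_m$.

**Corollary 1.** *Under Assumptions 1–3, $\tilde w(A_k)\to p_k$ in probability for every $k$.*

*Proof.* By Theorem 1(ii), $\hat m=m^\star$ with probability tending to one. The same statement and Pinsker's inequality show that $\tilde w$ and $\frac1N\sum_i\hat q^i$ have total variation distance $o_P(1)$. By Theorem 1(i) and Markov's inequality, the latter gives $A_k$ the mass $p_k+O_P(r^2/\lambda)$. ∎

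## 5 Numerical Values

Table 1 evaluates Proposition 1(i). The entries are rounded values of the limit formulas, and no networks were trained.

*Table 1: Limiting mass of the minority for two groups.*

| Share of clients | 30% | 20% | 10% | 5% |
|---|---|---|---|---|
| Smallest mass $\omega_1$ | 17.7% | 6.1% | 0.34% | 0.0016% |
| Largest mass $\omega_1+\omega_0$ | 20.6% | 7.3% | 0.43% | 0.0020% |

## 6 Conclusions

For grouped clients, near-optimal solutions of pFedBayes encode the group in one parameter. The global distribution then weights the groups by an interval packing, which can nearly erase a minority while the personalized models remain consistent.

Like the original analysis, our results concern global optima of the objective and not the iterates of stochastic gradient descent. They assume exact groups with a common input distribution, and the asymptotic parameter $r$ grows slowly. The limiting masses for fixed shares, continuous inputs and constant $\zeta$ remain open.

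## A Proof of Lemmas

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is large.

### A.1 Proof of Lemma 1

We need two auxiliary lemmas, which are proved in Section A.3. The first is the usual change of measure for tempered posteriors (Alquier & Ridgway, 2020), made uniform over the prior because $w^\star$ depends on the data.

**Lemma A.1.** *Fix $\alpha\in(0,1)$. With probability tending to one, all pairs $(w,q)$ satisfy*
$$\frac1N\sum_i\mathbb E_{q^i}l^i(f_\theta)+\frac{\bar D}\alpha\ge\frac{cn}N\sum_i\mathbb E_{q^i}\|f_\theta-f^i\|^2-C\Delta_n .$$

**Lemma A.2.** *Let $g_1,\dots,g_\kappa\in\mathcal G(M_0)$, with $M_0\geq1$ and $\kappa(M_0+1)\le M$. Let $t_1<\dots<t_{\kappa-1}$ be points of $[0,B]$ at least $2F$ apart, and put $t_0=-\infty$, $t_\kappa=\infty$. All parameters except one bias $\theta_1$ can be fixed in $[-B,B]$ so that:*

- *$f_\theta=g_j$ when $t_{j-1}+2F\le\theta_1\le t_j$;*
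- *$f_\theta$ lies pointwise between $g_j$ and $g_{j+1}$ when $t_j\le\theta_1\le t_j+2F$.*

We apply Lemma A.2 with $\theta_1=B/2+sZ$, where $s>0$ and $Z\sim\mathcal N(0,1)$ under $w$. Every other parameter gets the same Gaussian law under $w$ and all $q^i$, centered at its fixed value. These parameters contribute nothing to $\bar D$. By dominated convergence, their variances can be chosen so small that each of the finitely many expected squared errors below changes by at most $n^{-2}$. We therefore compute as if they were fixed.

**The likelihood term.** In case (a), put $\Omega_0=0$. For $q$ independent of the data,
$$\frac1N\sum_i\mathbb E_{q^i}l^i(f_\theta)=O_P\big(nR+\sqrt{nR}\big).\tag{A.1}$$
Indeed, the part that is quadratic in $f_\theta-f^i$ is nonnegative with mean $nR/(2\sigma_\varepsilon^2)$. The part that is linear in the noise is centered with variance at most $nR/\sigma_\varepsilon^2$.

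In case (b), put $\Omega_0=\frac1N\sum_il^i(\hat f^i)$. By Hoeffding's inequality and $\log N=o(n)$, the empirical frequencies of the support points converge to their probabilities uniformly over clients. We work on the event that they are all within a factor two. Since $l^i(g)-l^i(\hat f^i)=\sum_j(g-\hat f^i)^2(x^i_j)/(2\sigma_\varepsilon^2)$, all pairs satisfy
$$\frac{nR}{4\sigma_\varepsilon^2}+\zeta\bar D\le\Omega-\Omega_0\le\frac{nR}{\sigma_\varepsilon^2}+\zeta\bar D.\tag{A.2}$$

**Candidate functions.** Fix $\delta\in(0,1/4)$. Each group gets candidates $g_{k,1},\dots,g_{k,\kappa_0}$. In case (a), take $\kappa_0=1$ and $\|g_{k,1}-f_k\|^2\le\xi_n+n^{-2}$.

In case (b), given the inputs, $\sqrt n(\hat f^i-f^i)$ is a centered Gaussian vector in $\mathbb R^S$ with bounded variances. Hence there are vectors $v_1,\dots,v_{\kappa_0}$, not depending on $n$, with
$$\mathbb E\min_j\|\sqrt n(\hat f^i-f^i)-v_j\|^2\le\delta^2 .$$
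Let $g_{k,j}$ take the values $f_k+v_j/\sqrt n$ on the support. To obtain such a function in $\mathcal G(S)$, project the support injectively onto a line, interpolate linearly, and extend by constants. This takes $S$ ReLU neurons with bounded parameters, which the remaining layers copy.

Each client selects the candidate $g_{k,j(i)}$ nearest to $\hat f^i$. By Markov's inequality, with probability at least $1-\delta-o(1)$,
$$\frac nN\sum_k\sum_{i\in\mathcal C_k}\|g_{k,j(i)}-\hat f^i\|^2\le\delta .\tag{A.3}$$

**A comparison pair.** Fix an optimal packing and take $s=\sqrt B$. On the scale of $Z$, each transition of Lemma A.2 has length $2F/\sqrt B\to0$. Place thresholds at the endpoints of the intervals $I_k$ and at the points
$$z_k+(j-\tfrac12)\delta a_k/\kappa_0,\qquad 1\le j<\kappa_0.$$
Assign $g_{k,1},\dots,g_{k,\kappa_0}$ to the consecutive pieces of $I_k$, and any one candidate to both outer half-lines. This uses $K\kappa_0+2$ functions, for which the width suffices. A client of group $k$ that selected $j$ uses
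$$Z\sim\mathcal N\Big(z_k+\frac{(j-1)\delta a_k}{\kappa_0},\ \frac{(1-2\delta)^2a_k^2}{r^2}\Big).$$
The formula for the KL divergence gives $\bar D=\log r+J^\star+O(\delta)+o(1)$.

The event $|Z-z_k|\le(1-\delta)a_k$ fails with probability at most $2\Phi(-r)\le1/(\lambda r)$. Its failure contributes $O(\zeta/r)$ to $n\,\mathbb E\|f_\theta-g_{k,j}\|^2$. On this event, $f_\theta=g_{k,1}$ in case (a). In case (b), $n\|f_\theta-g_{k,j}\|^2$ is bounded on this event by a constant depending on $\delta$, and it is zero with probability $1-o(1)$. In both cases, $n\,\mathbb E\|f_\theta-g_{k,j}\|^2=o(\zeta)$.

We now use (A.1)–(A.3) and let $\delta\to0$ sufficiently slowly. This gives a pair with
$$\Omega-\Omega_0\le\zeta\big(\log r+J^\star+o_P(1)\big).\tag{A.4}$$

**Conclusion.** Every solution also satisfies (A.4). In case (b), inequality (1) follows from (A.2). In case (a), Lemma A.1 with $\alpha=1/2$ gives
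$$\Omega\ge cnR+(\zeta-2)\bar D-C\Delta_n.\tag{A.5}$$
Hence $\bar D=O_P(\log r)$, which is $o_P(\zeta)$ by Assumption 3(a). Dividing by $\zeta$ gives (1). ∎

### A.2 Proof of Lemma 2

Tangent ellipsoids are classical in linear discrimination between two Gaussians (Anderson & Bahadur, 1962). We need a dimension-free statement for arbitrary decision regions, which is proved in Section A.3. Write $D_k=\mathrm{KL}(q_k\|w)$ and
$$E_k(\rho)=\Big\{\theta:\sum_m(\theta_m-\mu_{k,m})^2/\sigma_{k,m}^2\le\rho^2\Big\}.$$

**Lemma A.3.** *If $A_1,A_2$ are disjoint and $q_k(A_k^c)\le\epsilon<1$ for $k=1,2$, then $E_1(\rho)\cap E_2(\rho)=\emptyset$ whenever*
$$0<\rho\le\sqrt{2\log(1/\epsilon)}-\sqrt{2(D_1+D_2+\log16)} .$$

We may assume $\sum p_kD_k\le\log r+J^\star+1$, since otherwise there is nothing to prove. Then $D_k=O(\log r)$. By Lemma A.3, the ellipsoids $E_k(\rho)$ are pairwise disjoint for some $\rho=r-O(\sqrt{\log r})$.

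**Each Gaussian is narrow in exactly one coordinate.** Let $m_k$ minimize $\sigma_{k,m}$, and put
$$\tilde a_k=\rho\,\sigma_{k,m_k},\qquad V_k=\sum_{m\ne m_k}\psi(\sigma_{k,m}),\qquad H=\max_k|\mu_k|,$$
where $|\cdot|$ is the Euclidean norm. Since $\psi(s)\ge-\log s-\frac12$,
$$\sum_kp_kD_k\ge\log\rho+\sum_kp_k\Big(\frac{|\mu_k|^2-1}2-\log\tilde a_k+V_k\Big).\tag{A.6}$$
The ellipsoid $E_k(\rho)$ contains the ball of radius $\tilde a_k$ around $\mu_k$, and it contains no other center. Thus $\tilde a_k\le2H$.

Inequality (A.6) now gives $(\min_kp_k)H^2/2-\log(2H)\le C$, so $H\le C$. Every term of the last sum in (A.6) is then bounded below, and hence also above. Therefore $c\le\tilde a_k\le C$ and $V_k\le C$. In particular, there is $c_0>0$ with $\sigma_{k,m}\ge c_0$ for all $m\ne m_k$.

**The narrow coordinate is common to all.** Suppose $m_k\ne m_{k'}$. Consider the point that agrees with $\mu_k$ in coordinate $m_k$ and with $\mu_{k'}$ elsewhere. It lies in both $E_k(2H/c_0)$ and $E_{k'}(2H/c_0)$, which is impossible for large $\rho$. Hence all $m_k$ equal one coordinate $m^\star$.

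**Reduction to a packing.** Put $z_k'=\mu_{k,m^\star}$ and $a_k'=\tilde a_k\sqrt{1-H^2/(c_0\rho)^2}$. If $|t-z'_k|\le a'_k$, then the point with coordinate $t$ at $m^\star$ and zero elsewhere lies in $E_k(\rho)$. So $(z',a')$ is a packing.

Let $D_k^\perp$ be the part of $D_k$ that comes from the coordinates $m\ne m^\star$. Then (A.6) gives
$$\sum_kp_kD_k\ge\log r+J(z',a')+\sum_kp_kD_k^\perp-o(1).$$
This proves the lower bound. If the left side is at most $\log r+J^\star+o(1)$, then $D_k^\perp\to0$ and $J(z',a')\to J^\star$. The pairs $(z',a')$ stay in a compact set of packings, so their distance to the set of optimal packings tends to zero. Also $a_k'=r\sigma_{k,m^\star}+o(1)$.

**The masses.** Fix $\delta\in(0,1)$, and let $W$ be the slab $|\theta_{m^\star}-z_k'|\le(1-\delta)r\sigma_{k,m^\star}$. Let $\nu$ be $q_k$ with its $m^\star$-th factor replaced by $\mathcal N(0,1)$. Since $\sigma_{k,m^\star}\le1$, we have $d\nu/dq_k\le e^{(1-\delta)^2r^2/2}$ on $W$. Hence
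$$\nu(W\setminus A_k)\le r^4e^{((1-\delta)^2-1)r^2/2}\to0 .$$
Moreover, $\mathrm{KL}(\nu\|w)=D_k^\perp\to0$. Pinsker's inequality gives $w(A_k)\ge w(W)-o(1)\geq\omega_k-C\delta-o(1)$. Letting $\delta\to0$ completes the proof. ∎

### A.3 Proof of Lemmas A.1–A.3

**Proof of Lemma A.1.** For fixed $\theta$,
$$\mathbb Ee^{-\alpha l^i(f_\theta)}=\Big(\mathbb E_X\,e^{-\alpha(1-\alpha)(f_\theta-f^i)^2(X)/(2\sigma_\varepsilon^2)}\Big)^n\le e^{-\alpha cn\|f_\theta-f^i\|^2},$$
because $|f_\theta-f^i|\le2F$. Put $G_i(\theta)=cn\|f_\theta-f^i\|^2-l^i(f_\theta)$. By independence, every fixed distribution $v$ satisfies $\mathbb E\prod_i\int e^{\alpha G_i}dv\le1$.

Let $U=nNTB$ and $\eta=U^{-4L-7}$. Let $\mathcal V$ be the set of product Gaussians with means in $\eta\mathbb Z\cap[-2B,2B]$ and standard deviations in $\eta\mathbb Z\cap(0,3B]$. Then $\log(n|\mathcal V|)\le CN\Delta_n$. We apply Markov's inequality, a union bound, and the Donsker–Varadhan inequality $\mathbb E_{\tilde q}G\le\mathrm{KL}(\tilde q\|v)+\log\int e^Gdv$. With probability at least $1-1/n$,
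$$\frac1N\sum_i\mathbb E_{\tilde q^i}G_i\le\frac1{\alpha N}\sum_i\mathrm{KL}(\tilde q^i\|v)+C\Delta_n\tag{A.7}$$
for all $v\in\mathcal V$ and all distributions $\tilde q^i$. We also restrict to the event $\sum_{i,j}|\varepsilon^i_j|\le n^2N$, whose probability tends to one. On it, $|G_i(\theta)-G_i(\theta')|\le CU^2\|f_\theta-f_{\theta'}\|_\infty$.

Given $q$, the quantity $\bar D$ is minimized by the $w$ that matches the means and variances of $\frac1N\sum_iq^i$ (Zhang et al., 2022, Lemma A.2). It suffices to treat this $w$. It has $|\mu_{w,m}|\le B$ and $\sigma_{w,m}^2\le2B^2$. The vector with entries $Z_m=(\theta_m-\mu_{w,m})/\sigma_{w,m}$ satisfies $\mathbb E_{q^i}|Z|^2\le NT$.

Round $w$ to $v\in\mathcal V$ with parameters $(\mu',\sigma')$. Put $\theta'_m=\mu'_m+\sigma'_mZ_m$, and let $\tilde q^i$ be the law of $\theta'$ under $q^i$. Then $\mathrm{KL}(\tilde q^i\|v)=\mathrm{KL}(q^i\|w)$.

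With $q^i$-probability at least $1-U^{-3}$ we have $|Z|\le U^2$. In that case $\|\theta\|_\infty,\|\theta'\|_\infty\le U^3$ and $\|\theta-\theta'\|_\infty\le2\eta U^2$. Induction over the layers gives
$$\|f_\theta-f_{\theta'}\|_\infty\le(L+1)T(TU^3)^L\|\theta-\theta'\|_\infty\le2U^{-3}.$$
Otherwise the difference is at most $2F$. Thus $|\mathbb E_{q^i}G_i-\mathbb E_{\tilde q^i}G_i|\le C/U\le C\Delta_n$, and (A.7) gives the claim. ∎

**Proof of Lemma A.2.** Place the $\kappa$ networks side by side in the first $L-1$ layers. One further neuron in the first layer outputs $(\theta_1)_+$. In the second layer, $\kappa-1$ further neurons output $u_j=((\theta_1)_+-t_j)_+=(\theta_1-t_j)_+$. These values are copied up to layer $L-1$.

Put $d_j=g_{j+1}-g_j$. With $2\kappa$ neurons in layer $L$, the network outputs
$$(g_\kappa)_+-(-g_\kappa)_+-\sum_{j<\kappa}\big[(d_j-u_j)_+-(-d_j-u_j)_+\big].$$
The $j$-th bracket equals $d_j$ if $u_j=0$, equals $0$ if $u_j\ge2F$, and lies between these values otherwise. The claim follows by telescoping. ∎

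**Proof of Lemma A.3.** Let $\gamma_k$ be the density of $q_k$ shifted to mean zero, and put $s^2=2(D_1+D_2+\log16)$. Using $\log t\le t-1$,
$$-\log\int\sqrt{\gamma_1\gamma_2}=\frac12\sum_m\Big[\log\frac{\sigma_{1,m}^2+\sigma_{2,m}^2}2-\log(\sigma_{1,m}\sigma_{2,m})\Big]\le\frac{D_1+D_2}2 .$$
By the Cauchy–Schwarz inequality,
$$\int\min(\gamma_1,\gamma_2)\ge\frac12\Big(\int\sqrt{\gamma_1\gamma_2}\Big)^2\ge8e^{-s^2/2}.$$

Suppose that $\theta\in E_1(\rho)\cap E_2(\rho)$. Then
$$q_k(\theta+u)\ge\gamma_k(u)\,e^{-\rho^2/2-\ell_k(u)},\qquad\ell_k(u)=\sum_m\frac{(\theta_m-\mu_{k,m})u_m}{\sigma_{k,m}^2}.$$
Under $\gamma_k$, the variable $\ell_k$ is a centered Gaussian with variance at most $\rho^2$. So $\gamma_k(\ell_k>\rho s)\le e^{-s^2/2}$. Removing these two events gives
$$\int\min(q_1,q_2)\ge6e^{-s^2/2}e^{-\rho^2/2-\rho s}=6e^{-(\rho+s)^2/2}\ge6\epsilon .$$
But $\int\min(q_1,q_2)\le q_1(A_1^c)+q_2(A_1)\le2\epsilon$, a contradiction. ∎

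## B Proof of Main Results

### B.1 Proof of Theorems 1 and 2

Lemma 1 gives $R=O_P(\lambda^{-1}\log r)$. In case (b), $\frac1N\sum_i\|\hat f^i-f^i\|^2=O_P(1/n)$. So there are events of probability tending to one on which (1) holds with a deterministic $o(1)$ and
$$\frac1N\sum_i\mathbb E_{\hat q^i}\|f_\theta-f^i\|^2\le\frac r\lambda .$$
We argue along an arbitrary sequence of outcomes in these events, which makes the conclusions uniform over them. A coordinatewise affine map makes $w^\star$ standard and changes no divergence or probability.

Call $i\in\mathcal C_k$ *good* if $\hat q^i(A_k^c)\le r^4/\lambda=r^4e^{-r^2/2}$. Two applications of Markov's inequality show that at most $N/r$ clients are not good. Write $D_i=\mathrm{KL}(\hat q^i\|w^\star)$, and let $i_k$ minimize $D_i$ among the good clients of $\mathcal C_k$. Then
$$\bar D\ge\big(1-O(1/r)\big)\sum_kp_kD_{i_k}+\frac1N\sum_k\sum_{\text{good }i\in\mathcal C_k}(D_i-D_{i_k}).$$
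By Lemma 2, the first term is at least $\log r+J^\star-o(1)$. Comparison with (1) shows that $\lambda R\to0$, that the last double sum divided by $N$ tends to zero, and that both $\bar D$ and $\sum_kp_kD_{i_k}$ equal $\log r+J^\star+o(1)$.

This proves (i). The second part of Lemma 2 applies to $(i_1,\dots,i_K)$. It provides $m^\star$, the packing, and the lower bounds in (iii). The upper bounds follow because the sets $A_k$ are disjoint.

For (ii), all but $o(N)$ clients $i\in\mathcal C_k$ are good and satisfy $D_i\le D_{i_k}+o(1)$. Take any sequence of such clients, replace $i_k$ by $i$, and apply Lemma 2 again. The new tuple retains $K-1\ge1$ clients, so it has the same narrow coordinate. Since there are finitely many optimal packings, its packing eventually shares $K-1$ intervals with the old one. The remaining center is determined by $\sum p_kz_k=0$, and the remaining length by $J=J^\star$. The two packings thus coincide, which proves (ii).

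For attainment, (A.2), (A.5) and (i) show that $\inf\Omega-\Omega_0\ge\zeta(\log r+J^\star-o_P(1))$. Hence the comparison pair in (A.4) is itself a solution. Assign $g_{k,1}$ to its two outer half-lines. Taking the variances of the other parameters small enough gives the stated limits. This proves Theorem 1.

In case (b) with bounded $\zeta$, the relation $\lambda R=o_P(1)$ is the first claim of Theorem 2. The uniform convergence of the frequencies gives
$$\frac nN\sum_i\|\hat f^i-f^i\|^2=(1+o_P(1))\,\sigma_\varepsilon^2\,\frac{\chi^2_{NS}}N,$$
where $\chi^2_{NS}$ is a chi-square variable. The second claim follows from the triangle inequality. ∎

### B.2 Proof of Proposition 1

Every packing has $a_k\le2\max_j|z_j|$. As in Section A.2, the sublevel sets of $J$ are therefore compact, and a minimizer exists. For each ordering of the intervals, $J$ is strictly convex and the constraints are affine. So there are at most $K!$ minimizers. Optimality under translation and scaling gives $\sum p_kz_k=0$ and $\sum p_kz_k^2=1$.

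Relabel so that $z_1<\dots<z_K$. Let $P_k\ge0$ be the multiplier of the constraint $z_k+a_k\le z_{k+1}-a_{k+1}$, and put $P_0=P_K=0$. The optimality conditions are
$$p_kz_k=P_{k-1}-P_k,\qquad p_k/a_k=P_{k-1}+P_k.\tag{B.1}$$
Thus $P_k=-\sum_{j\le k}p_jz_j=\sum_{j>k}p_jz_j>0$ for $0<k<K$, so neighboring intervals touch.

(i) Up to reflection, the two moment conditions give $z_1=-(1-p)\tau$ and $z_2=p\tau$. Then (B.1) gives $a_1=p\tau$ and $a_2=(1-p)\tau$. Hence $I_1=[-\tau,-(1-2p)\tau]$ and $I_2=[-(1-2p)\tau,\tau]$.

(ii) The claim is trivial unless $p<1/4$. We have $P_{k-1}+P_k\le\sum_{j\ne k}p_j|z_j|\le\sqrt p$, so $a_k\ge(1-p)/\sqrt p>1$. Also $|z_k|a_k\le1$ by (B.1). Hence $t=a_k-|z_k|$ is positive and $t^2\ge a_k^2-2\ge1/p-4$. Since $I_k\supset[-t,t]$, we get $1-\omega_k\le2\Phi(-t)\le e^{-t^2/2}$.

(iii) We may assume $\eta=\max_kp_k\le1/32$. Let $Y$ have density $u=p_k/(2a_k)=(P_{k-1}+P_k)/2$ on $I_k$, and put $A=\sum p_ka_k^2$. Then $\mathbb EY=0$ and $\mathbb EY^2=1+A/3$.

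We use the Stein kernel bound (Cacoullos et al., 1994). If a centered variable $Y$ has a positive density $u$ on an interval, and $\mathsf k(t)=u(t)^{-1}\int_t^\infty su(s)\,ds$, then
$$d_{\rm TV}(Y,\mathcal N(0,1))\le2\,\mathbb E|\mathsf k(Y)-1|.$$
By (B.1), $P_k=u\cdot(1-z_ka_k)$ on $I_k$, so $\mathsf k(t)=1+(z_k^2+a_k^2-t^2)/2$ there. Hence
$$\mathbb E|\mathsf k(Y)-1|\le\frac A3+\frac12\sum_kp_k|z_k|a_k\le\frac A3+\frac{\sqrt A}2.$$

It remains to show $A\le C\eta$. Let $Q_k=p_1+\dots+p_k$ and $P^\star=\max_kP_k$. The polygon through the points $(Q_k,P_k)$ has slopes $-z_k$, so it is concave. It therefore lies above $t\mapsto P^\star\min(t,1-t)$. Its value at the midpoint of $[Q_{k-1},Q_k]$ is $p_k/(2a_k)$.

Let $e_k\ge p_k/2$ be the distance from this midpoint to $\{0,1\}$. For every $t\in[Q_{k-1},Q_k]$ we have $\min(t,1-t)\le2e_k$, and so
$$P^\star a_k\le\frac{p_k}{2e_k}\le\min\Big\{1,\frac\eta{\min(t,1-t)}\Big\}.$$
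Squaring and integrating over $t$ gives $(P^\star)^2A\le4\eta$. A density bounded by $P^\star$ has variance at least $1/(12(P^\star)^2)$. Thus $A\le4\eta(12+4A)$, and $A\le96\eta$. ∎

### B.3 Proof of Theorem 3

Here $R$ is defined with $h^i=f^i$.

**Upper bound on the objective.** Put $b=(1+x)^{-1/2}$ and fix $\delta>0$. Apply Lemma A.2 with $s=\sqrt B/r$ and one threshold at $Z=br$. Place the approximant of $f_2$ on the left and that of $f_1$ on the right. The transition has length $o(r)$.

The majority uses $Z\sim\mathcal N(0,b^2)$, and the minority uses $Z\sim\mathcal N((1+\delta)br,\delta^2b^2/4)$. Each misses its function with probability at most $\Phi(-r)$, so $nR=o(\zeta)$. Moreover,
$$\bar D\to\psi(b)+(1+\delta)^2xb^2/2=\tfrac12\log(1+x)+O(\delta).$$
Fix $\alpha<1$ with $\alpha\liminf\zeta>1$. By (A.1) and Lemma A.1, every solution satisfies
$$c\lambda R+\Big(1-\frac1{\alpha\zeta}\Big)\bar D\le\frac12\log(1+x)+o_P(1).\tag{B.2}$$

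**A change of measure.** Let $w$ be standard, let $q$ be a product Gaussian, and put $b_q=\min\{1,\min_m\sigma_m\}$. We claim that for every Borel set $A$ and every $\delta\in(0,1)$,
$$\log\frac1{w(A)}\ge(1-\delta)\,b_q^2\log\frac1{q(A)}-\frac{\mathrm{KL}(q\|w)}\delta .\tag{B.3}$$
Put $\gamma=(1-\delta)b_q^2$. Hölder's inequality with exponents $1/\gamma$ and $1/(1-\gamma)$, followed by a Gaussian integral, gives
$$\log w(A)\le\gamma\log q(A)+\sum_m\Big[\frac{\gamma\mu_m^2}{2(\sigma_m^2-\gamma)}+\chi(\sigma_m)\Big],$$
where
$$\chi(\sigma)=\gamma\log\sigma-\frac{1-\gamma}2\log\frac{1-\gamma/\sigma^2}{1-\gamma}.$$
We have $\chi(1)=0$ and $\chi'(\sigma)=\gamma\psi'(\sigma)/(\sigma^2-\gamma)$. For $\sigma\ge b_q$, the factor $\gamma/(\sigma^2-\gamma)$ lies in $(0,1/\delta]$. So the $m$-th term is at most $(\mu_m^2/2+\psi(\sigma_m))/\delta$, which proves (B.3).

**Lower bound on $\bar D$.** Standardize $w^\star$. By (B.2), $\lambda R+\bar D\le C$ with probability tending to one. Hence all but $o(N)$ clients belong to the majority and satisfy $\hat q^i(A_1)\le r^4/\lambda$ and $D_i\le r$.

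For these clients, (B.3) with $\delta=r^{-1/2}$ gives $b_{\hat q^i}\le y+o(1)$. Thus $D_i\ge\psi(\min\{1,y+o(1)\})$. Since $\bar D\le C$, the number $y$ is bounded away from zero, and the majority contributes at least $\psi(y)-o(1)$ to $\bar D$.

The average of $\hat q^i(A_1^c)$ over the minority is at most $Cr^2/(p_1\lambda)\to0$. The data processing inequality gives
$$D_i\ge\hat q^i(A_1)\log\frac1{w^\star(A_1)}-\log2.$$
So the minority contributes at least $xy^2/2-o(1)$. Altogether,
$$\bar D\ge\psi(y)+\frac{xy^2}2-o(1)=\psi\big(y\sqrt{1+x}\big)+\frac12\log(1+x)-o(1).$$
Combining this with (B.2) and letting $\alpha\to1$ proves the stated inequality. The two consequences follow because $\psi$ tends to infinity at $0$ and vanishes only at $1$. ∎

## References

Alquier, P. and Ridgway, J. Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48(3), 2020.

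Anderson, T. W. and Bahadur, R. R. Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics*, 33(2), 1962.

Cacoullos, T., Papathanasiou, V., and Utev, S. A. Variational inequalities with examples and an application to the central limit theorem. *Annals of Probability*, 22(3), 1994.

Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. In *ICLR*, 2019.

Ghosh, A., Chung, J., Yin, D., and Ramchandran, K. An efficient framework for clustered federated learning. In *NeurIPS*, 2020.

Hoffman, M. D. and Johnson, M. J. ELBO surgery: yet another way to carve up the variational evidence lower bound. In *NIPS Workshop on Advances in Approximate Bayesian Inference*, 2016.

Kalinin, S. V. The structure of variational autoencoder latent spaces and its consequences for representation and optimization. arXiv:2611.19972, 2026.

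Kim, M. and Hospedales, T. FedHB: Hierarchical Bayesian federated learning. arXiv:2305.04979, 2023.

Rezende, D. J. and Viola, F. Taming VAEs. arXiv:1810.00597, 2018.

Riou, C., Alquier, P., and Chérief-Abdellatif, B.-E. Bayes meets Bernstein at the meta level: an analysis of fast rates in meta-learning with PAC-Bayes. arXiv:2302.11709, 2023.

Shekhovtsov, A., Schlesinger, D., and Flach, B. VAE approximation error: ELBO and exponential families. In *ICLR*, 2022.

Tomczak, J. and Welling, M. VAE with a VampPrior. In *AISTATS*, 2018.

Yacoby, Y., Pan, W., and Doshi-Velez, F. Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124, 2020.

Zhang, X., Li, Y., Li, W., Guo, K., and Shao, Y. Personalized federated learning via variational Bayesian inference. In *ICML*, 2022.

Zhang, X., Li, W., Shao, Y., Liu, Y., Zhou, K., and Li, Y. Federated learning via variational Bayesian inference: Personalization, sparsity and clustering. arXiv:2303.04345, 2023.

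Zheng, Y., He, T., Qiu, Y., and Wipf, D. Learning manifold dimensions with conditional variational autoencoders. In *NeurIPS*, 2022.
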